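# An Order Barrier for Orthogonal Series Survival Function Estimators with Small Negative Mass

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_n$ be i.i.d. lifetimes, and let $\bar F_n$ be the orthogonal projection of their empirical survival function onto an $N$-dimensional subspace of $L_2(0,\infty)$. This estimator may increase in places, that is, it may assign negative mass. Assume that the distribution has a density bounded away from zero and infinity on some interval. We prove that there are $\varepsilon_0,c>0$, independent of $n$, $N$ and the subspace, such that either the negative mass exceeds $\varepsilon_0$ for some sample or the $L_1$ bias is at least $c/N$. Step functions attain the order $1/N$ on bounded intervals with no negative mass. For real, bounded, compactly supported orthonormal wavelets on the line with two or more vanishing moments, the worst-case negative mass is at least $1/6$. If the scaling function is continuous and compactly supported, the wavelet estimator is not a survival function for any sample.

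**Key words:** Survival function · Wavelets · Orthogonal series · Total variation · Gibbs phenomenon

## INTRODUCTION

Consider i.i.d. random variables $X_1,\dots,X_n$ with distribution $F$ and survival function $\bar F(x)=\Pr[X_1>x]$. Doosti [1] expanded $\bar F$ in orthonormal wavelets and estimated the coefficients by sample means of integrated scaling functions. The resulting estimator $\bar F_n$ is the orthogonal projection of the empirical survival function. The proof of uniform consistency in [1] treats $\bar F_n$ as nonincreasing, and this suggests a question. Call the total amount by which $\bar F_n$ rises its *negative mass*. Can the orthonormal system be chosen so that the negative mass is as small as we like for every sample, while the bias keeps the high order that smooth wavelets provide?

For kernel estimators the corresponding answer is yes. If $K$ is a symmetric compactly supported probability density and $A^2=1+1/\delta$, then $(1+\delta)K(x)-\delta A^{-1}K(x/A)$ is a kernel of order four with negative mass at most $\delta$. So the familiar limit of order two for nonnegative kernels disappears once any negative mass is allowed.

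Earlier work on orthogonal systems concerns exact positivity or the presence of an overshoot. Price [2] showed that orthonormal systems with nonnegative Dirichlet kernels are of Haar type. Janssen [3] showed that the Haar function is essentially the only nonnegative orthonormal scaling function. Kelly [4] gave a criterion for the Gibbs phenomenon in wavelet expansions. Shim and Volkmer [5] established the phenomenon for continuous, sufficiently decaying scaling functions with a nonzero derivative at a dyadic point. Han [6] established it at all points for framelets with two vanishing moments. Dechevsky and Penev [7] and Cosma *et al.* [8] obtained shape-preserving approximations and estimators by giving up orthogonality. We know of no earlier lower bound on the negative mass that is uniform over orthonormal systems.

In this paper we show that the answer for orthogonal series is no.

- Theorem 1 applies to every $N$-dimensional subspace of $L_2(0,\infty)$, with no smoothness, localization or translation invariance. If $F$ has a density bounded away from zero and infinity on some interval, and the worst-case negative mass is below a constant depending only on that interval and those bounds, then the $L_1$ bias is at least $c/N$.
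- Theorem 2 shows that the worst-case negative mass is at least $1/6$ for every real, bounded, compactly supported orthonormal wavelet with two vanishing moments, however long its support.
- Theorem 3 shows that the estimator of [1] leaves $[0,1]$ for every sample.

Section 2 sets up the estimators and proves two lemmas. Section 3 contains the theorems, and section 4 lists some open questions.

## PRELIMINARY

Let $G$ be a function on $[0,\infty)$ or on $\mathbb R$. Suppose that $G(x)=\kappa(x,\infty)$ a.e., where $\kappa=\kappa^+-\kappa^-$ is a finite signed measure of total mass one on the same set. We then use this version of $G$ and write $\operatorname{neg}(G)$ for the mass of $\kappa^-$. If there is no such $\kappa$, we put $\operatorname{neg}(G)=\infty$. On the half-line an excess $G(0)>1$ counts as a rise. Thus $\operatorname{neg}(G)=0$ exactly when $G$ is a survival function.

**Orthogonal series.** Suppose that $X_i\ge0$. Let $V\subset L_2(0,\infty)$ have a real orthonormal basis $e_1,\dots,e_N$, and let $P$ be the orthogonal projection onto $V$. Write $\mathbf 1_t(s)=1_{\{s<t\}}$ and $G_t=P\mathbf 1_t$. The estimator is

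$$\bar F_n=\sum_{k=1}^N\Big(\frac1n\sum_{i=1}^n\int_0^{X_i}e_k\Big)e_k=\frac1n\sum_{i=1}^nG_{X_i}.\tag{2.1}$$

Since neg is convex, the supremum of $\operatorname{neg}(\bar F_n)$ over all samples of any fixed size is

$$\varepsilon(V)=\sup_{t\ge0}\operatorname{neg}(G_t).$$

Assume that $\varepsilon=\varepsilon(V)<\infty$, and let $\kappa_t$ be the measure of $G_t$. Its total variation is at most $1+2\varepsilon$, and $-\varepsilon\le G_t\le1+\varepsilon$. As $V$ has finite dimension, $t\mapsto\kappa_t$ is continuous in total variation. Put

$$\tau(t,\rho)=|\kappa_t|\{s:|s-t|>\rho\}.$$

Then

$$|G_t(s)-\mathbf 1_t(s)|\le\tau(t,\rho)\qquad\text{for }|s-t|>\rho.\tag{2.2}$$

Let $u$ be bounded and locally absolutely continuous, with $u'\in L_2$. Integration by parts and the symmetry of $P$ give

$$Tu(t):=\int u\,d\kappa_t=u(0)+\int_0^\infty u'G_t=u(0)+\int_0^tPu'.$$

Hence $Tu$ is a function of the same kind, and

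$$(Tu)'=Pu',\qquad T(Tu)=Tu,\qquad\|Tu\|_\infty\le(1+2\varepsilon)\|u\|_\infty.\tag{2.3}$$

**Wavelets.** On the line, we assume throughout that $\phi$ is real, bounded and compactly supported, that its integer translates are orthonormal, and that $\sum_k\phi(x-k)=1$ a.e. Put $\bar\phi(t)=\int_{-\infty}^t\phi$. The estimator of [1] at level $j$ is

$$\bar F_n(x)=\frac1n\sum_{i=1}^nG_{2^jX_i}(2^jx),\qquad G_t(x)=\sum_{k\in\mathbb Z}\bar\phi(t-k)\phi(x-k).\tag{2.4}$$

If the associated wavelet has two vanishing moments, then also

$$\sum_kk\,\phi(x-k)=x-\text{const}\quad\text{a.e.}\tag{2.5}$$

This holds for the smooth wavelets used in [1] (see Daubechies [9]).

**Two lemmas.** The first lemma concerns (2.1). It passes from one scale to the next without increasing the errors, which is what makes Theorem 1 uniform in $N$. The use of a convex test function in its proof goes back to Korovkin [10].

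Given constants $r$ and $\eta$, say that $V$ *resolves $x$ at scale $h$* if every $y$ with $|y-x|\le4h$ satisfies both of the following:

(i) $\tau(y,rh)\le r$;

(ii) there is a point $t$ with $|t-y|\le rh$ and $\tau(t,rh)\le\eta$.

**Lemma 1:** For every $M\ge1$ there are constants $0<\zeta\le\eta\le r\le1/100$ with the following property. Let $D\subset(0,\infty)$ be a compact interval containing $W=[x-4h,x+4h]$, and put $\Lambda=\int_D\kappa_t^+\,dt$. Suppose that

$$\varepsilon(V)\le\zeta,\qquad|\kappa_t|(D^c)\le\zeta\quad\text{for }t\in W,\tag{2.6}$$

$$\Lambda(I)\le M(|I|+\eta h)\quad\text{for every interval }I\subset W.\tag{2.7}$$

If $V$ resolves $x$ at scale $h$, then it resolves $x$ at scale $h/2$.

**Proof:** We choose $r$, then $\eta$, then $\zeta$, each small in terms of $M$ and the preceding choices. The constants $C$, $C_1$ and those in $O(\cdot)$ are absolute.

Fix $y$ with $|y-x|\le2h$. Change the unit and the origin so that $h=1$ and $y=0$. Then $[-2,2]\subset W$. By (ii) there are $a,b$ with

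$$|a+1|\le r,\quad|b-1|\le r,\quad\tau(a,r)\le\eta,\quad\tau(b,r)\le\eta.$$

Define

$$u(s)=\tfrac12\big((s-a)(b-s)\big)_+,\qquad v(s)=\min(\max(s,a),b),$$

$$q=Tu,\qquad L=Tv,\qquad\mu=\int_a^b\kappa_t^+\,dt\le\Lambda.$$

We have $u'=\int_a^b\mathbf 1_t\,dt-\frac{b-a}2(\mathbf 1_a+\mathbf 1_b)$. So (2.3) gives

$$q'=\int_a^bG_t\,dt-\frac{b-a}2(G_a+G_b),\qquad L'=G_b-G_a.\tag{2.8}$$

*Step 1: $q$ is close to $u$ on all of $D$.* By (i) and the definition of $T$, we have $|q-u|\le C_1r$ on $[a-r,b+r]$. Outside this interval $u=0$, while (2.2) and (2.8) give $|q'|\le C_1r$. Also $q\ge-C\zeta$ everywhere, and by (2.7)

$$\int_Dq_+\le\int u\,d\Lambda\le CM.$$

Suppose that $q(s)=C_1r+H$ with $H>0$ at a point $s\in D\setminus[a-r,b+r]$. By the slope bound, the integral of $q_+$ between $s$ and the nearer end of $[a-r,b+r]$ is at least $H^2/(2C_1r)$. Thus $H\le C\sqrt{Mr}$, and

$$|q-u|\le C\sqrt{Mr}\quad\text{on }D.\tag{2.9}$$

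*Step 2: nearly convex fixed points of $T$.* For $|z|\le r$ put

$$\lambda_z=\mu(z,\infty)-\frac{b-a}2,\qquad w_z=\lambda_zL-q,\qquad\Phi_z(s)=\int_z^s\big(\mu(z,\infty)-\mu(\xi,\infty)\big)\,d\xi.$$

The function $\Phi_z$ is convex and nonnegative, and it vanishes at $z$. By (i) and (2.2), $\mu(z,\infty)=b-z+O(r)$, so $\lambda_z=O(r)$. By (2.3), $Tw_z=w_z$ and $\|w_z\|_\infty\le C$.

On $[-\frac12,\frac12]$ we have $G_a=O(\eta)$ and $G_b=1+O(\eta)$. Moreover $\int_a^bG_t(s)\,dt=\mu(s,\infty)+O(\zeta)$. So (2.8) yields $w_z'=\Phi_z'+O(\eta)$ there, and

$$w_z(s)-w_z(z)=\Phi_z(s)+O(\eta)\qquad\text{for }|s|\le\tfrac12.\tag{2.10}$$

By (2.9), $w_z(s)=-\frac12(1-s^2)_++O(\sqrt{Mr})$ on $D$. Fix $r$ so small that

$$w_z(s)-w_z(z)\ge\tfrac1{10}\qquad\text{for }s\in D,\ |s|>\tfrac12.\tag{2.11}$$

Set $\ell=r/12$ and $\gamma=\ell^2/(512M)$. Let $S_z$ be the interval $\{s:|s|\le\frac12,\ \Phi_z(s)<\gamma\}$. From (2.6), (2.10) and (2.11),

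$$0=\int\big(w_z-w_z(z)\big)\,d\kappa_z\ge\gamma\,\kappa_z^+(D\setminus S_z)-C\eta.$$

Therefore

$$|\kappa_z|(S_z^c)\le C\eta/\gamma.\tag{2.12}$$

*Step 3: $\mu$ has no gaps near zero.* Let $I=[\alpha,\alpha']\subset[-r,r]$ have length $\ell$, and let $S=\bigcup_{z\in I}S_z$. This is an interval containing $I$. For small $\eta$, (2.12) gives

$$\mu(S)\ge\int_I\kappa_z^+(S_z)\,dz\ge\tfrac34\ell.$$

Take $s\in S$ with $s>\alpha'$. By (2.7), $\mu(\alpha',\xi]\ge\mu(\alpha',s]-M(s-\xi+\eta)$ for $\alpha'\le\xi\le s$. Hence, for some $z\in I$,

$$\gamma>\Phi_z(s)\ge\int_{\alpha'}^s\mu(\alpha',\xi]\,d\xi\ge\frac{\big(\mu(\alpha',s]-M\eta\big)_+^2}{2M}.$$

So the part of $S$ to the right of $I$ has $\mu$-mass at most $\ell/16+M\eta$. The same argument applies on the left. If $M\eta\le\ell/16$, we conclude that $\mu(I)\ge\ell/2$.

Applying this to $[\ell,2\ell]$ and $[-2\ell,-\ell]$, we get

$$\Phi_0(s)\ge\ell^2/2\qquad\text{for }|s|\ge3\ell.\tag{2.13}$$

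*Step 4: the next scale.* By (2.13), $S_0\subset(-3\ell,3\ell)$. So (2.12) gives $\tau(0,r/2)\le C\eta/\gamma\le r$ for small $\eta$. This is (i) at scale $1/2$.

Fix $\eta$ so small that, in addition, (2.10), (2.11) and (2.13) give

$$w_0(s)\ge w_0(0)+\ell^2/4\qquad\text{for }s\in D,\ |s|\ge3\ell.$$

Let $t$ minimize $w_0$ on $D$. Then $|t|<3\ell$. Since $w_0-w_0(t)\ge0$ throughout $D$, no error of size $\eta$ appears in the estimate

$$0=\int\big(w_0-w_0(t)\big)\,d\kappa_t\ge\frac{\ell^2}4\,\kappa_t^+\big(D\setminus(-3\ell,3\ell)\big)-C\zeta.$$

As $6\ell=r/2$, we obtain $\tau(t,r/2)\le C\zeta/\ell^2$, which is at most $\eta$ for small $\zeta$. This is (ii) at scale $1/2$. ∎

The second lemma is an inequality of Landau–Kolmogorov type.

**Lemma 2:** Let $U$ be real, continuous and 2-periodic. Suppose that $U''$ is a measure with $|U''|\le dx+\nu$, where $\nu$ is a nonnegative 2-periodic measure. Then

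$$\int_0^2U'^2\le\|U\|_\infty\Big(\frac43+\nu[0,2)\Big).$$

**Proof:** Convolution with Fejér kernels preserves the hypothesis and the mass of $\nu$, and does not increase $\|U\|_\infty$. So we may assume that $U$ is a nonconstant trigonometric polynomial and that $\nu$ is a function.

Cut a period at the zeros of $U'$. On a piece $J$ of length $l$, put $p=|U'|$ and $B=\frac12\int_J\nu$. Since $\int_Jp\le2\|U\|_\infty$, it is enough to prove

$$\int_Jp^2\le\Big(\frac l3+B\Big)\int_Jp.\tag{2.14}$$

The function $s(\lambda)=|\{x\in J:p(x)>\lambda\}|$ decreases continuously and strictly from $l$ to $0$ on $[0,\max_J p]$. Let $\pi$ be the image of Lebesgue measure under it. Then

$$\int_Jp=\int s\,d\pi(s),\qquad\int_Jp^2=\iint\min(s,t)\,d\pi(s)\,d\pi(t).$$

Because $p$ vanishes at both ends of $J$, it crosses each range of levels at least twice. For $0\le\lambda<\lambda'\le\max_Jp$ this gives

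$$2(\lambda'-\lambda)\le s(\lambda)-s(\lambda')+\int_{J\cap\{\lambda<p<\lambda'\}}\nu.$$

Hence $\pi=\pi_0+\pi_1$, where $0\le\pi_0\le\frac12ds$ on $[0,l]$ and $\pi_1\ge0$ has mass at most $B$. Write

$$m_i=\int s\,d\pi_i,\qquad E_{ij}=\iint\min(s,t)\,d\pi_i(s)\,d\pi_j(t).$$

Clearly $E_{11}\le Bm_1$.

Next, $Q(t)=\pi_0(t,l]$ is $\frac12$-Lipschitz and vanishes at $l$. So $Q(t)^2\le\int_t^lQ$ and $m_0=\int_0^lQ\le l^2/4$. Therefore

$$E_{00}=\int_0^lQ^2\le\int_0^lQ(t)\Big(\int_t^lQ\Big)^{1/2}dt=\frac23m_0^{3/2}\le\frac l3m_0.$$

Finally, for $0\le t\le l$,

$$\int\big(2\min(s,t)-s\big)\,d\pi_0(s)\le\frac12\int_0^l\big(\min(s,2t-s)\big)_+ds\le\frac{lt}3.$$

Indeed, the last integral equals $t^2\le lt/2$ if $2t\le l$, and otherwise it equals $2lt-t^2-l^2/2\le(2-\sqrt2)lt$. Integrating against $\pi_1$ gives $2E_{01}\le Bm_0+\frac l3m_1$. The three bounds add up to (2.14). ∎

## MAIN RESULTS

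**Theorem 1:** Let $F$ be a distribution on $[0,\infty)$. Suppose that on an interval $D=[d_0,d_1]$, with $0<d_0<d_1$, it has a density $f$ satisfying $0<f_0\le f\le f_1<\infty$. Then there are $\varepsilon_0,c>0$, depending only on $D,f_0,f_1$, with the following property. For every $N\ge1$ and every $N$-dimensional $V\subset L_2(0,\infty)$ with $\varepsilon(V)\le\varepsilon_0$, the estimator (2.1) satisfies

$$\int_0^{d_1}|\mathbf E\bar F_n-\bar F|\ge\frac cN\qquad\text{for all }n\ge1.$$

**Proof:** Let $x_0$ be the midpoint of $D$ and let $h_0=|D|/20$. Take $r,\eta,\zeta$ from Lemma 1 with $M=5f_1/f_0$. Put $\varepsilon=\varepsilon(V)$ and

$$\Delta=\mathbf E\bar F_n-\bar F=\int G_t\,dF(t)-\bar F,\qquad\beta=\int_0^{d_1}|\Delta|.$$

We shall find $\varepsilon_0,c_1>0$ such that, for every integer $k\ge0$,

$$\varepsilon\le\varepsilon_0\ \text{ and }\ \beta\le c_12^{-k}h_0\quad\Longrightarrow\quad N\ge2^{k-1}.\tag{3.1}$$

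Taking $2N<2^k\le4N$ then gives $\beta>c_1h_0/(4N)$, which is the theorem. So assume the left side of (3.1).

*Step 1: the coarsest scale.* The function $g(s,t)=\int_0^sG_t=\langle P\mathbf 1_t,\mathbf 1_s\rangle$ is symmetric, and $G_t\le1+\varepsilon$. Hence

$$R_t(s):=(1+\varepsilon)\min(s,t)-g(s,t)\ge0.$$

For $t\in D$, symmetry also gives

$$f_0\int_DR_t\le\int R_t\,dF=(1+\varepsilon)\int_0^t\bar F-\int_0^t\mathbf E\bar F_n\le\varepsilon d_1+\beta.$$

On $(0,\infty)$ we have $R_t''=\kappa_t-(1+\varepsilon)\delta_t$. Let $|t-x_0|\le5h_0$ and $\rho=rh_0$. Take a smooth $\chi$ supported in $[t-\rho,t+\rho]$, with $0\le\chi\le1$, $\chi(t)=1$ and $|\chi''|\le C\rho^{-2}$. Then $\int\chi\,d\kappa_t=1+\varepsilon+\int\chi''R_t$. Since $\kappa_t$ has total variation at most $1+2\varepsilon$,

$$\tau(t,rh_0)\le\varepsilon+\frac{C(\varepsilon d_1+\beta)}{f_0r^2h_0^2}\le\zeta$$

when $\varepsilon_0$ and $c_1$ are small. Thus $V$ resolves every $x\in[x_0-h_0,x_0+h_0]$ at scale $h_0$. Condition (2.6) also holds for these $x$ and all $h\le h_0$.

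*Step 2: passing to finer scales.* The measure $\nu=\int\kappa_t^-\,dF(t)$ has mass at most $\varepsilon$. We use the Hardy–Littlewood maximal inequality (Stein [11]): for a finite positive measure $\omega$ on the line,

$$\Big|\Big\{x:\sup_{\rho>0}\rho^{-1}\omega[x-\rho,x+\rho]>\theta\Big\}\Big|\le C\omega(\mathbb R)/\theta.$$

It provides a constant $A=A(h_0)$ and a set $E\subset[x_0-h_0,x_0+h_0]$ with $|E|\ge h_0$ such that

$$\nu[x-\rho,x+\rho]\le A\varepsilon\rho,\qquad\int_{D\cap[x-\rho,x+\rho]}|\Delta|\le A\beta\rho\qquad(x\in E,\ \rho>0).$$

Fix $x\in E$ and $2^{-k}h_0\le h\le h_0$. Let $I\subset[x-5h,x+5h]$ be a closed interval of length $\eta h$. Let $\chi$ now equal one on $I$ and fall linearly to zero over a length $\eta h$ on each side. Then

$$f_0\Lambda(I)\le\iint\chi\,d\kappa_t^+\,dF(t)=\int\chi\,dF+\int\chi'\Delta+\int\chi\,d\nu\le3f_1\eta h+\frac{6A\beta}\eta+6A\varepsilon h.$$

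Require $6Ac_1\le f_1\eta^2$ and $6A\varepsilon_0\le f_1\eta$. Then $\Lambda(I)\le M\eta h$, and (2.7) follows by covering. Applying Lemma 1 $k$ times, we find that $V$ resolves each $x\in E$ at scale $2^{-k}h_0$.

*Step 3: counting dimensions.* Put $h=2^{-k}h_0$. At least $2^k$ of the intervals $[ih,(i+1)h)$ meet $E$. If $I=[s,t)$ is one of them, then (i) and (2.2) give $G_t-G_s\ge1-2r$ on $(s+rh,t-rh)$. Elsewhere $G_t-G_s\ge-2$. So

$$\|P1_I\|_2^2=\int_I(G_t-G_s)\ge\big((1-2r)^2-4r\big)h\ge h/2.$$

The functions $h^{-1/2}1_I$ are orthonormal. Bessel's inequality, applied to each of $e_1,\dots,e_N$, yields

$$N\ge\sum_Ih^{-1}\|P1_I\|_2^2\ge2^{k-1}.$$

This proves (3.1). ∎

**Corollary 1:** Let $F$ and $\varepsilon_0$ be as in Theorem 1, and let $1\le p'\le\infty$. Suppose that $\bar F_n$ uses a space $V_n$ of dimension $N_n$ with $\varepsilon(V_n)\le\varepsilon_0$. Then, for some $c'>0$ independent of $n$,

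$$\mathbf E\|\bar F_n-\bar F\|_{p'}\ge c'/N_n.$$

In particular, the rate $n^{-1/2}$ requires $N_n$ of order at least $\sqrt n$, however smooth $F$ is. For $s>1$, the rate $n^{-s/(2s+1)}$ cannot be reached with the customary $O(n^{1/(2s+1)})$ terms.

**Proof:** By Jensen's inequality the risk is at least $\|\mathbf E\bar F_n-\bar F\|_{p'}$. Now use Hölder's inequality on $[0,d_1]$ and Theorem 1. ∎

For wavelets a different argument gives an explicit constant.

**Theorem 2:** Suppose that $\phi$ satisfies (2.5). Then $\operatorname{neg}(G_t)\ge1/6$ for some $t$. Consequently, for every level $j$ and every $n$, the estimator (2.4) has negative mass at least $1/6$, and total variation at least $4/3$, for some sample.

**Proof:** Define

$$U(t)=\sum_{|m|\le K}(-1)^m\bar\phi(t+m)-\frac12,$$

where $K$ is a large even integer. On any bounded set the value is eventually independent of $K$. Telescoping gives $U(t+1)=-U(t)$. Moreover $U'=\sum_k(-1)^k\phi(\cdot-k)$, so orthonormality gives $\int_0^2U'^2=2$.

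Fix $t$ with $|U(t)|=\|U\|_\infty>0$. We may assume that $\operatorname{neg}(G_t)<\infty$. The measure $\kappa_t$ of $G_t$ has compact support, and $\kappa_{t+m}$ is its translate by $m$.

For $x$ in a bounded set and large even $K$, (2.4) gives

$$\sum_{|m|\le K}(-1)^mG_{t+m}(x)=\sum_k\Big(U(t-k)+\frac12\Big)\phi(x-k)=\frac12+U(t)U'(x).\tag{3.2}$$

For the indices $k$ involved, $\sum_{|m|\le K}\bar\phi(t+m-k)$ drops by one when $k$ increases by one. So by (2.5),

$$\sum_{|m|\le K}G_{t+m}(x)=\text{const}-x.\tag{3.3}$$

Differentiating (3.2) and (3.3) in $x$, we obtain

$$\sum_m(-1)^m\kappa_{t+m}=-U(t)U'',\qquad\sum_m\kappa_{t+m}=dx.$$

Since $|\kappa|=\kappa+2\kappa^-$, it follows that

$$|U(t)U''|\le dx+\nu,\qquad\nu=2\sum_m\kappa_{t+m}^-,\qquad\nu[0,2)=4\operatorname{neg}(G_t).$$

Apply Lemma 2 to the function $x\mapsto U(t)U(x)$ and divide by $U(t)^2$. The result is

$$2\le\frac43+4\operatorname{neg}(G_t),$$

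so $\operatorname{neg}(G_t)\ge1/6$. For the last assertion take $X_1=\dots=X_n=2^{-j}t$. ∎

**Theorem 3:** Suppose that $\phi$ is not a.e. an indicator function, as is the case whenever $\phi$ is continuous. Then, for every level and every sample, the estimator (2.4) takes values outside $[0,1]$ on a set of positive measure. In particular it is not monotone.

**Proof:** After rescaling, the estimator is $G=\sum_ka_k\phi(\cdot-k)$, where $a_k=1$ for all sufficiently negative $k$ and $a_k=0$ for all large $k$. For $x\in[0,1)$ put $Z(x,z)=\sum_m\phi(x+m)z^m$. For $z>1$,

$$\sum_mG(x+m)z^m=Z(x,z)\sum_ka_kz^k,$$

$$\sum_m\big(1-G(x+m)\big)z^{-m}=Z(x,1/z)\sum_k(1-a_k)z^{-k}.$$

Suppose that $0\le G\le1$ a.e. Both left sides are then positive. So for each $z>1$ the product

$$Z(x,z)Z(x,1/z)=\sum_dc_d(x)z^d,\qquad c_d(x)=\sum_m\phi(x+m+d)\phi(x+m),\tag{3.4}$$

has the same sign for almost all $x$.

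The values $\phi(x+m)$ add up to one, and $\phi$ is not an indicator. Hence at least two of these values are nonzero for all $x$ in a set of positive measure. Considering the first and last nonzero values, we see that the largest $d$ for which $c_d$ is not a.e. zero satisfies $d\ge1$.

By orthogonality $\int_0^1c_d=0$, so $c_d$ takes both signs on sets of positive measure. But (3.4) divided by $z^d$ tends to $c_d$ uniformly as $z\to\infty$. This is a contradiction.

Finally, a monotone function with limits $1$ and $0$ stays in $[0,1]$, so $G$ is not monotone. ∎

**Remark 1:** The order $1/N$ in Theorem 1 is exact. Let $V$ consist of the step functions on $N$ equal cells of $[0,d_1]$. Then $\varepsilon(V)=0$, and a cell $I$ contributes at most $|I|F(I)$ to the integrated absolute bias. The total is at most $d_1/N$.

**Remark 2:** The threshold $\varepsilon_0$ has to depend on $F$. If $F$ is uniform on $[1,1+\delta]$ and $V$ is spanned by $\bar F$, then the bias is zero and
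$$\varepsilon(V)=\frac{1+\delta/2}{1+\delta/3}-1\le\frac\delta6.$$
Orthogonality is also needed. Linear interpolation of the empirical survival function at $N$ equally spaced nodes covering the support is a projection with no negative mass, and its bias is $O(N^{-2})$ for smooth compactly supported densities.

**Remark 3:** By Theorem 3, the monotonicity used in [1] is not available. Uniform consistency nevertheless holds for continuous $F$ whenever $j\to\infty$. Let $P_j$ be the wavelet projection and $S_n$ the empirical survival function. Then
$$\|\bar F_n-\bar F\|_\infty\le C_\phi\|S_n-\bar F\|_\infty+\|P_j\bar F-\bar F\|_\infty.$$
The first term tends to zero almost surely by the Glivenko–Cantelli theorem, and the second tends to zero by uniform continuity.

## CONCLUSION AND SUGGESTIONS

A kernel estimator can gain a higher order of bias at the cost of an arbitrarily small negative mass. An orthogonal series estimator of a survival function cannot. At any lifetime distribution with a density bounded away from zero and infinity on some interval, a bias of smaller order than $1/N$ requires a fixed amount of negative mass for some sample. For the compactly supported wavelets of Theorem 2, that amount is at least $1/6$.

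Theorems 1 and 2 concern the worst sample, and they do not say that the negative mass of a typical large sample is large. The constant $\varepsilon_0$ given by our proof is very small, and we do not claim that $1/6$ is optimal. It would be useful to find the best constants, to replace $\varepsilon(V)$ by the average $\int\operatorname{neg}(G_t)\,dF(t)$, and to treat multivariate survival functions.
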